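\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Short Proofs of the Entanglement and Ancilla Bounds for Pauli Channel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum memory can reduce the cost of learning a Pauli channel exponentially.
Kim and Oh showed that the size of the memory matters far more than its entanglement with the system: weakly entangled inputs suffice, whereas too few ancilla qubits make even the low-weight eigenvalues exponentially hard to learn.
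We give short, self-contained proofs of all three of their theorems by asking what one round reveals about the random Pauli error.
A filter on the ancilla turns a weakly entangled input into a heralded sample of the error.
The lower bound needs only Parseval's identity, the AM--GM inequality and the fact that a density matrix is at most the identity; its low-weight case follows by discarding qubits.
The ancilla-free upper bound comes from randomly rotating one stabilizer state for each weight.
Every bound is at least as strong as the original, and the dependence on the entanglement per qubit $\alpha$ improves from $\alpha^{-2}$ to the optimal $\alpha^{-1}$.
\end{abstract}

\maketitle

\section{Introduction}

Learning from experiments is one of the few settings where an exponential quantum advantage can be proved unconditionally, and the estimation of Pauli noise~\cite{FW} is a standard example.
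With $n$ Bell pairs, $O(n)$ uses of an $n$-qubit Pauli channel determine all its eigenvalues to constant accuracy~\cite{CZSJ}.
Without entanglement, $\Omega(2^n)$ uses are needed~\cite{COZHJ,CG}.

Kim and Oh~\cite{KO} asked which feature of the memory produces this gap, and answered with three theorems.
First, with $n$ ancilla qubits, inputs of inverse-polynomial entanglement entropy allow learning at polynomial cost.
Second, with $k$ ancilla qubits, learning the eigenvalues of weight at most $w\le n/2$ costs at least about $2^{-k}3^w$, and there is a companion bound for $w>n/2$.
Third, these lower bounds are attained for $k=0$ up to polynomial factors.
Their first proof diagonalizes the marginal of a superposition of two nonorthogonal states.
The second uses a hypothesis-testing game with a weight-dependent prior, a reduction to pure states and rank-one measurements, a rank-constrained trace inequality, the spectrum of a two-copy operator, and an optimization over the prior.
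The third develops uniform stabilizer coverings and a covering-array bound.

The closest later work is by Kang, Jeon and Oh~\cite{KJO}.
They use Walsh--Hadamard orthogonality and a conditional min-entropy hypothesis to obtain a lower bound that includes the case $w=n$, for accuracy at most $1/3$ and failure probability $1/3$.
Kwon, Lie and Jiang~\cite{KLJ} derive the separation between entangled and unentangled learning from the Fisher information matrix.
Tao and Shen~\cite{TS} treat low-weight Pauli estimation for states by means of Schatten-norm inequalities.

In this work, we prove all three theorems of Ref.~\cite{KO} by treating each round as a noisy classical observation of the Pauli error.
For the first theorem we choose the Schmidt coefficients directly, so there is nothing to diagonalize.
For the second we count dimensions and then restrict the problem to $\min(n,2w)$ qubits.
This removes the weighted prior and its optimization, the rank-one reduction, and both matrix computations.
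For the third we use a fresh random rotation in every round, so no covering is needed.
The individual tools are known, and we credit them where they appear.
Beyond elementary algebra and probability, the proofs quote only Bernstein's inequality and the usual estimate for a central binomial coefficient.

\section{Results}

\subsection{Setup for Pauli channel learning}

Label the Hermitian $n$-qubit Pauli strings $P_{\ba}$ by $\ba\in\mathbb{Z}_2^{2n}$, and let the weight $|\ba|$ count the non-identity factors.
Define the sign $\chi_{\bb}(\ba)$ by $P_{\bb}P_{\ba}=\chi_{\bb}(\ba)P_{\ba}P_{\bb}$.
The functions $\chi_{\bb}$ are the characters of $\mathbb{Z}_2^{2n}$, so they form an orthonormal basis for the uniform average $\E_{\ba}$.
A Pauli channel draws an \emph{error} $\ba$ from a distribution $p$ and applies $P_{\ba}$.
The channel and its eigenvalues are
\begin{equation}
\Lambda(\rho)=\sum_{\ba}p(\ba)P_{\ba}\rho P_{\ba},
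\qquad
\lambda(\bb)=\sum_{\ba}p(\ba)\chi_{\bb}(\ba).
\end{equation}
When an ancilla is present, $\Lambda$ and $P_{\ba}$ act on the system alone.

\begin{definition}[$(\varepsilon,\delta,w)$-learning~\cite{KO}]
A scheme with $k$ ancilla qubits runs for $N$ rounds.
Each round prepares a state of the $k+n$ qubits, applies $\Lambda$ once, and measures with an arbitrary POVM.
The state and the POVM may depend on the classical record so far, which includes any random choices.
The scheme accomplishes $(\varepsilon,\delta,w)$-learning if, for every Pauli channel, with probability at least $1-\delta$ its estimates satisfy $|\hat\lambda(\bb)-\lambda(\bb)|\le\varepsilon$ for all $|\bb|\le w$.
\end{definition}

Throughout, $1\le w\le n$ and $0<\varepsilon,\delta<1/2$.
These ranges are left implicit in Ref.~\cite{KO}, whose lower bound has a factor $1-2\delta$ and uses channels with an eigenvalue $2\varepsilon$.
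We write
\begin{equation}
V(m,w)=\sum_{u=0}^{w}\binom{m}{u}3^u,
\qquad
L=3\varepsilon^{-2}\ln(2\cdot4^n/\delta)=O(n\,\varepsilon^{-2}\log\delta^{-1}).
\end{equation}
Thus $V(m,w)$ counts the $m$-qubit strings of weight at most $w$.
We also use the standard estimate
\begin{equation}
\label{binom}
\binom{m}{\lfloor m/2\rfloor}\ge\frac{2^m}{2\sqrt m}\qquad(m\ge1).
\end{equation}

Both upper bounds rest on one sampling fact.
Say that a round \emph{reveals $\bb$ at rate $r$} if its record determines a number $Y$ which, for each fixed error $\ba$, equals $\chi_{\bb}(\ba)$ with probability $r$ and is $0$ otherwise.

\begin{lemma}
\label{sampling}
If a round reveals $\bb$ at a known rate $r>0$, then $\lceil L/r\rceil$ independent repetitions estimate $\lambda(\bb)$ to within $\varepsilon$, except with probability at most $4^{-n}\delta$.
\end{lemma}

\begin{proof}
The variable $Y/r$ has mean $\lambda(\bb)$ and variance at most $\sigma^2=1/r$, and it lies within $M=2/r$ of its mean.
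By Bernstein's inequality, the average of $N$ copies errs by more than $\varepsilon$ with probability at most
$2\exp[-N\varepsilon^2/(2\sigma^2+2M\varepsilon/3)]\le2\exp(-Nr\varepsilon^2/3)$.
\end{proof}

By the union bound, the estimates so obtained for any set of strings are all accurate with probability at least $1-\delta$.

\subsection{Learning with little entanglement}

Let $S_{\mathrm a|\mathrm s}$ be the entanglement entropy, in bits, between the ancilla and the system in a pure input state.
The following is Theorem~1 of Ref.~\cite{KO}, with $\alpha^{-1}$ in place of $\alpha^{-2}$.

\begin{theorem}
\label{thm1}
Let $k=n$ and $0<\alpha\le1$.
Then $(\varepsilon,\delta,n)$-learning can be accomplished with
$N=O(n\alpha^{-1}\times\varepsilon^{-2}\log\delta^{-1})$,
using in every round a pure input with
\begin{equation}
\label{entropy}
n\alpha\le S_{\mathrm a|\mathrm s}\le n\alpha+\alpha\log_2(3/\alpha).
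\end{equation}
In particular, $S_{\mathrm a|\mathrm s}=\Theta(n\alpha)$ when $\alpha=\Theta(1/\mathrm{poly}(n))$.
\end{theorem}

The measurement is the Procrustean filter of Bennett \emph{et al.}~\cite{BBPS} followed by a Bell measurement, as in probabilistic dense coding~\cite{HLG}.

\begin{proof}
Toss a coin that shows heads with probability $\alpha$.
Let $x\in\{0,1\}^n$ be uniform on heads and $0^n$ on tails, and let $\mu$ be the law of $x$.
Use the input
\begin{equation}
\ket{\Psi}=\sum_x\sqrt{\mu(x)}\,\ket{x}\ket{x}.
\end{equation}
Its entanglement entropy is the Shannon entropy $H(x)$.
This lies between $H(x\,|\,\mathrm{coin})=n\alpha$ and $n\alpha+H(\mathrm{coin})$.
Since $H(\mathrm{coin})\le\alpha\log_2(e/\alpha)$, Eq.~\eqref{entropy} follows.

Because $\mu(x)\ge\alpha2^{-n}$, the ancilla operator $K=\sum_x\sqrt{\alpha2^{-n}/\mu(x)}\,\ket{x}\bra{x}$ satisfies $0\le K\le I$.
It also satisfies
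\begin{equation}
\label{filter}
(K\otimes P_{\ba})\ket{\Psi}=\sqrt{\alpha}\,\ket{\Phi_{\ba}},
\qquad
\ket{\Phi_{\ba}}=2^{-n/2}\sum_x\ket{x}\otimes P_{\ba}\ket{x},
\end{equation}
and the $\ket{\Phi_{\ba}}$ form the orthonormal Bell basis.
Measure the output with the effects $(K\otimes I)\ket{\Phi_{\bv}}\bra{\Phi_{\bv}}(K\otimes I)$, for $\bv\in\mathbb{Z}_2^{2n}$, and the failure effect $(I-K^2)\otimes I$.
By Eq.~\eqref{filter}, the outcome is the error $\ba$ itself with probability $\alpha$, and is ``failure'' otherwise.
So the round reveals every $\bb$ at rate $\alpha$, and $\lceil L/\alpha\rceil$ rounds suffice by Lemma~\ref{sampling}.
\end{proof}

If one insists on the unfiltered Bell measurement of Ref.~\cite{KO}, the same input gives the original $\alpha^{-2}$ bound.
That measurement yields the value $\pm1$ of every $P_{\bb}^{\mathrm T}\otimes P_{\bb}$.
This operator maps $\ket{x}\ket{x}$ to $\ket{x+y}\ket{x+y}$, where $y$ marks the $X$ and $Y$ factors of $P_{\bb}$.
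Its mean on the output is therefore $\lambda(\bb)$ times the known number $\sum_x\sqrt{\mu(x)\mu(x+y)}\ge\alpha$, and it suffices to estimate this mean to within $\alpha\varepsilon$.

\subsection{Learning with few ancilla qubits}

We turn to the lower bound.
Equation~\eqref{lower} below is Theorem~2 of Ref.~\cite{KO}, with $1/\sqrt w$ in place of $1/\sqrt n$.
Its two regimes are two instances of one inequality.

\begin{theorem}
\label{thm2}
Every scheme with $k$ ancilla qubits that accomplishes $(\varepsilon,\delta,w)$-learning satisfies
\begin{equation}
\label{master}
N\ge\frac{1-2\delta}{4\varepsilon^2}\cdot\frac{V(m,w)}{2^{m+k}}
\qquad\text{for every integer }m\text{ with }w\le m\le n.
\end{equation}
Consequently,
\begin{equation}
\label{lower}
N=
\begin{cases}
\Omega\bigl(w^{-1/2}\,2^{-k}3^w\times\varepsilon^{-2}(1-2\delta)\bigr)&w\le n/2,\\[2pt]
\Omega\bigl(2^{-k}\,2^{-n}V(n,w)\times\varepsilon^{-2}(1-2\delta)\bigr)&w>n/2.
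\end{cases}
\end{equation}
\end{theorem}

The reason is a count.
One round supplies at most $2^{n+k}$ units of Fisher information to all eigenvalues together, and each eigenvalue to be learned demands $(1-2\delta)/(4\varepsilon^2)$ units.
The supply bound parallels the classical one for estimation from short messages~\cite{BHO}, with the number of messages replaced by the dimension, as in Nayak's decoding bound~\cite{Nayak}.
It is the bounded-dimension case of the one-round estimate of Ref.~\cite{KJO}, and in this case no entropy is needed.
For the demand we keep the test channels and the sign averaging that Ref.~\cite{KO} takes from earlier work~\cite{CZSJ,COZHJ,Oh}.

\begin{proof}
Let $\E$ denote expectation over a run of the scheme on the completely depolarizing channel, whose error is uniform.

\emph{Step 1: supply.}
Fix the record before round $l$, and hence the input $\rho$ and the POVM $\{E_o\}$ of that round.
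Put
\begin{equation}
q(o|\ba)=\Tr(E_oP_{\ba}\rho P_{\ba}),
\qquad
q(o)=\E_{\ba}\,q(o|\ba),
\qquad
g_{l,\bb}(o)=\frac{\E_{\ba}[\chi_{\bb}(\ba)\,q(o|\ba)]}{q(o)}\in[-1,1].
\end{equation}
Outcomes with $q(o)=0$ occur for no Pauli channel and are ignored.
(For a continuous POVM, use densities with respect to the measure $\Tr E(do)$ and read the sums over $o$ as integrals.)
Parseval's identity and $P_{\ba}\rho P_{\ba}\le I$ give
\begin{equation}
\label{oneround}
\sum_oq(o)\sum_{\bb}g_{l,\bb}(o)^2
=\sum_o\frac{\E_{\ba}[q(o|\ba)^2]}{\E_{\ba}[q(o|\ba)]}
\le\sum_o\max_{\ba}q(o|\ba)
\le\sum_o\Tr E_o
=2^{n+k}.
\end{equation}
From now on evaluate $g_{l,\bb}$ at the observed outcome, and set $J(\bb)=\E\sum_{l=1}^Ng_{l,\bb}^2$.
Averaging Eq.~\eqref{oneround} over the earlier record and summing over $l$ yields
\begin{equation}
\label{supply}
\sum_{\bb}J(\bb)\le N\,2^{n+k}.
\end{equation}

\emph{Step 2: demand.}
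Fix $\bb$ with $1\le|\bb|\le w$, and let $2\varepsilon<\theta\le1$.
The two channels with $p_\pm(\ba)=4^{-n}(1\pm\theta\chi_{\bb}(\ba))$ have $\lambda(\bb)=\pm\theta$, whereas the depolarizing channel has $\lambda(\bb)=0$.
Under $p_\pm$, outcome $o$ of round $l$ has conditional probability $q(o)(1\pm\theta g_{l,\bb}(o))$.
The likelihood ratios of the whole record are therefore $R_\pm=\prod_l(1\pm\theta g_{l,\bb})$.
By AM--GM, and because $0\le R_+R_-\le1$,
\begin{equation}
\frac{R_++R_-}{2}\ge\sqrt{R_+R_-}\ge R_+R_-=\prod_l(1-\theta^2g_{l,\bb}^2)\ge1-\theta^2\sum_lg_{l,\bb}^2.
\end{equation}
The event $F=\{|\hat\lambda(\bb)|\le\varepsilon\}$ has probability at least $1-\delta$ under the depolarizing channel, and at most $\delta$ under each of $p_\pm$.
Hence
\begin{equation}
\delta\ge\E\Bigl[\mathbf 1_F\,\frac{R_++R_-}{2}\Bigr]\ge1-\delta-\theta^2J(\bb).
\end{equation}
Letting $\theta\downarrow2\varepsilon$ gives $J(\bb)\ge(1-2\delta)/(4\varepsilon^2)$.
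The identity string obeys the same bound, since $J(\mathbf 0)=N\ge J(\bb)$.
Summing over the $V(n,w)$ strings of weight at most $w$ and using Eq.~\eqref{supply} proves Eq.~\eqref{master} for $m=n$.

\emph{Step 3: discarding qubits.}
A scheme for $n$ qubits gives a scheme for $m$ qubits with the same $k$ and $N$.
Indeed, to learn an $m$-qubit Pauli channel $\Lambda'$, run the given scheme on $\Lambda'\otimes\mathcal D$, where $\mathcal D$ completely depolarizes the set $B$ of the other $n-m$ qubits.
Each eigenvalue of $\Lambda'$ is an eigenvalue of this channel, at a string of the same weight.
A round with input $\rho$ and POVM $\{E_o\}$ has the same outcome law as a round on $\Lambda'$ with input $\Tr_B\rho$ and POVM $\{2^{m-n}\Tr_BE_o\}$, and these act on only $k+m$ qubits.
Steps~1 and~2, applied to this scheme, give Eq.~\eqref{master}.

The second line of Eq.~\eqref{lower} is the case $m=n$.
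For the first, take $m=2w$ and use Eq.~\eqref{binom} to get
$V(2w,w)/4^w\ge\binom{2w}{w}3^w/4^w\ge3^w/\sqrt{8w}$.
\end{proof}

The proof uses the success guarantee for only one $\bb$ at a time, so it also covers the reading of the task in which each estimate separately succeeds with probability $1-\delta$.

Finally, we show that Theorem~\ref{thm2} is tight for $k=0$ up to polynomial factors.
The following is Theorem~3 of Ref.~\cite{KO}, improved by a factor of $n$ in both regimes.

\begin{theorem}
\label{thm3}
For $k=0$, $(\varepsilon,\delta,w)$-learning can be accomplished with
\begin{equation}
N=
\begin{cases}
O\bigl(n\,3^w\times\varepsilon^{-2}\log\delta^{-1}\bigr)&w\le n/2,\\[2pt]
O\bigl(n^{3/2}\,2^{-n}V(n,w)\times\varepsilon^{-2}\log\delta^{-1}\bigr)&w>n/2.
\end{cases}
\end{equation}
\end{theorem}

The stabilizer groups below are those of Ref.~\cite{KO}, written as product and GHZ states.
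We use them in the manner of classical shadows~\cite{HKP}; GHZ bases for shadows were studied in Ref.~\cite{Ippoliti}.

\begin{proof}
Prepare a stabilizer state $\ket\psi$, apply the channel, and measure the stabilizer generators.
If $P_{\bb}\ket\psi=\pm\ket\psi$, then $P_{\ba}\ket\psi$ is an eigenvector of $P_{\bb}$ with eigenvalue $\pm\chi_{\bb}(\ba)$, so the outcome determines $\chi_{\bb}(\ba)$.
Suppose that exactly $A_u$ strings of weight $u$ stabilize $\ket\psi$ up to sign.
In each round, first rotate $\ket\psi$ by a uniformly random element of the group generated by qubit permutations and single-qubit Clifford gates.
This group acts transitively on the strings of weight $u$, up to sign.
So the round reveals each of them at the same rate,
\begin{equation}
r_u=\frac{A_u}{\binom nu3^u}.
\end{equation}

For $u\le n/2$, take $\ket\psi=\ket{0^n}$.
Then $A_u=\binom nu$ and $1/r_u=3^u$.

For $u>n/2$, put $j=n-u$ and $t=2u-n\ge1$, and take $\ket\psi=\ket{0^{2j}}\otimes(\ket{0^t}+\ket{1^t})/\sqrt2$.
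Place $Z$ on any $j$ of the first $2j$ qubits, and on the last $t$ qubits place any string in $\{X,Y\}^t$ with an even number of $Y$'s.
Each such string has weight $j+t=u$ and stabilizes $\ket\psi$ up to sign.
Thus $A_u\ge\binom{2j}{j}2^{t-1}\ge2^n/(4\sqrt n)$, by Eq.~\eqref{binom} if $j\ge1$ and trivially if $j=0$.
Hence $1/r_u\le4\sqrt n\,2^{-n}\binom nu3^u$.

Apply Lemma~\ref{sampling} to each weight $u=1,\dots,w$ in turn; the eigenvalue $\lambda(\mathbf 0)=1$ is known.
This takes at most $2L\sum_{u=1}^w1/r_u$ rounds.
If $w\le n/2$, the sum is at most $\frac32\,3^w$.
If $w>n/2$, the terms with $u\le h=\lfloor n/2\rfloor$ total at most $\frac32\,3^h\le3\sqrt n\,2^{-n}\binom nh3^h$ by Eq.~\eqref{binom}, so the whole sum is at most $4\sqrt n\,2^{-n}V(n,w)$.
\end{proof}

\section{Discussion}

The proofs show why the two resources behave differently.
By Eq.~\eqref{oneround}, the information gained in a round is controlled by $4^{-n}\sum_o\max_{\ba}q(o|\ba)$, the best probability of guessing a uniform error from the outcome.
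With $k$ ancilla qubits this probability is at most $2^{k-n}$.
With $n$ ancilla qubits and entropy about $n\alpha$ it can be as large as $\alpha$, because entropy charges little for a rare event.
We record two by-products, neither of which is needed above.

First, the factor $\alpha^{-1}$ in Theorem~\ref{thm1} cannot be improved for inverse-polynomial $\alpha$.
Let $k=n$ and suppose every input is pure with entropy at most $S$.
Split an input as $\ket{\Psi_1}+\ket{\Psi_2}$, where $\ket{\Psi_1}$ collects the Schmidt terms of probability above $2^{-n/2}$.
Then $\ket{\Psi_1}$ is supported on an ancilla projector $\Pi$ of rank at most $2^{n/2}$, and $\|\Psi_2\|^2\le2S/n$ by Markov's inequality.
It follows that $q(o|\ba)\le2\Tr[E_o(\Pi\otimes I)]+(4S/n)\Tr E_o$.
So $2^{n+k}$ in Eq.~\eqref{oneround} may be replaced by $4^n(2^{1-n/2}+4S/n)$, and Step~2 with $w=n$ gives
\begin{equation}
N\ge\frac{1-2\delta}{4\varepsilon^2\,(2^{1-n/2}+4S/n)}.
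\end{equation}
For $S=\Theta(n\alpha)$ and fixed $\delta$, this matches Theorem~\ref{thm1} up to the factor $n$ from the union bound.

Second, a variant of Step~2 covers every $\varepsilon<1$ and recovers the factor $\log\delta^{-1}$.
For $\varepsilon<\theta<1$, the sign of $\hat\lambda(\bb)$ distinguishes $p_+$ from $p_-$ with both error probabilities at most $\delta$.
The Cauchy--Schwarz inequality then gives $\E\sqrt{R_+R_-}\le2\sqrt{\delta(1-\delta)}$.
On the other hand, $1-\theta^2g^2\ge(1-\theta^2)^{g^2}$ for $|g|\le1$, so Jensen's inequality gives $\E\sqrt{R_+R_-}\ge(1-\theta^2)^{J(\bb)/2}$.
Letting $\theta\downarrow\varepsilon$, we see that Eq.~\eqref{master} also holds with the prefactor $\ln[4\delta(1-\delta)]/\ln(1-\varepsilon^2)$.

As in Ref.~\cite{KO}, the lower bound is not tight in general when $k>0$ and $w<n$.
Kim and Oh conjectured a sharper one-round estimate for that regime in Sec.~S3\,E of their Supplemental Material.
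It follows from the noisy Hausdorff--Young inequality of Tao and Shen~\cite[Theorem~2]{TS}, combined with H\"older's inequality for matrices of rank at most $2^k$.
Their proof relies on a block-matrix norm compression theorem, and we do not know whether the sharper estimate has a proof as elementary as those given here.

\end{document}
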